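\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\aaul}{{\updownarrow}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fcopy}{\mathit{copy}}
\newcommand{\ftop}{\mathit{top}}
\newcommand{\fstart}{\mathit{start}}
\newcommand{\fstep}{\mathit{step}}
\newcommand{\fhalt}{\mathit{halt}}
\newcommand{\fref}{\mathit{ref}}
\renewcommand{\phi}{\varphi}

\title{A Short Proof that Arbitrary Arrow Update Logic,\\ with or without Common Knowledge, is neither RE nor co-RE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuijer proved that the set of valid formulas of Arbitrary Arrow Update Logic with Common Knowledge (AAULC) is neither recursively enumerable (RE) nor co-RE, using five agents to lay out the run of a Turing machine on a grid. We give a shorter proof with one agent and no grid. The tape is stored as two stacks, and a single formula scheme carries the unchanged part of a stack from one configuration to the next.

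Replacing one subformula removes common knowledge from the reduction, so the same result holds for Arbitrary Arrow Update Logic (AAUL) itself. Both results concern the class of all Kripke models, with a countably infinite set of atoms and any finite non-empty set of agents.
\end{abstract}

\section{Introduction}
Several dynamic epistemic logics can express that a formula is true after \emph{every} update of some kind. In Arbitrary Public Announcement Logic (APAL) \cite{APAL} the updates are announcements, which delete worlds. In Arbitrary Arrow Update Logic (AAUL) \cite{AAUL} they are the arrow updates of Kooi and Renne \cite{AUL}, which delete arrows. Reductions from the tiling problem show that both logics are undecidable \cite{french08,undecidable}. These reductions do not tell us whether the valid formulas can be enumerated, as they could be if the logics had recursive axiomatizations.

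Kuijer \cite{kuijer17} answered this question for AAULC, the extension of AAUL with common knowledge: its set of validities is neither RE nor co-RE. His proof uses five agents. Four kinds of quantified formula force a model to be a $\mathbb{Z}\times\mathbb{Z}$ grid up to indistinguishability, and eleven further constraints write the run of a Turing machine on that grid. Galimullin and Kuijer \cite{GK23} later showed that satisfiability for APAL with common knowledge is $\Sigma^1_1$-hard. They also build a grid, and reduce from the recurring tiling problem.

We prove Kuijer's theorem without a grid. If the tape is split at the head into two stacks, then a step of the machine changes a few letters at the top of each stack and leaves the rest alone. The quantifier over updates can pass on that whole infinite remainder at once. Since the head is always at the top, we need no constraints that locate it, make it unique or spread the state along the tape. Nor do we have to determine the shape of an arbitrary model, or to identify indistinguishable worlds: one induction on time shows that certain box formulas hold. One agent suffices, a possibility that is mentioned but not worked out in \cite{kuijer17}. The only outside result we use is that the non-halting Turing machines are not RE.

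The ingredients have earlier sources. The two-stack view of a tape is textbook material \cite{HU79}. Our formula $\fcopy$ is modeled on the formula $\mathit{commute}$ of \cite{undecidable,kuijer17}; steps guarded by atoms and arrows to marker worlds are used in a similar way in \cite{GK23}. We use $\fcopy$ to obtain the instances of a scheme $\square_\pi\chi\rightarrow\square_\rho\chi$, and simulating rewriting by such schemes is the idea behind grammar logics \cite{grammar}. The plan of getting both halves of the theorem from one satisfiable formula that describes the run is Kuijer's. Our contribution is to apply the quantifier to the tails of stacks instead of the squares of a grid.

Common knowledge enters our reduction in just one place, and there the quantifier can replace it. This shows that the validities of AAUL are not RE either. That question was raised in \cite{undecidable}, and Kuijer \cite{kuijer17} expected this answer; we know of no earlier proof.

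Sections~\ref{sec:aaulc} and~\ref{sec:machines} fix the notation for AAULC and for Turing machines. Section~\ref{sec:reduction} contains the whole proof of Kuijer's theorem. Section~\ref{sec:aaul} extends it to AAUL.

\section{AAULC}
\label{sec:aaulc}
Fix a countably infinite set $\mathcal{P}$ of atoms and a finite non-empty set $\agents$ of agents.

\begin{definition}
The formulas of AAULC are generated by
\[\phi ::= p \mid \neg\phi \mid \phi\vee\phi \mid \square_b\phi \mid C\phi \mid [U]\phi \mid [\aaul]\phi,\]
where $p\in\mathcal{P}$, $b\in\agents$, and the \emph{update} $U$ is a finite set of triples $(\phi_1,b,\phi_2)$, each made of two formulas and an agent. A formula is \emph{basic} if it contains none of $C$, $[U]$ and $[\aaul]$.
\end{definition}
The symbols $\top,\wedge,\rightarrow,\leftrightarrow$ and $\lozenge_b$ are the standard abbreviations.

\begin{definition}
A \emph{model} $\M=(W,R,V)$ consists of a set $W$ of worlds, a set $R(b)\subseteq W\times W$ of $b$-arrows for each agent $b$, and a set $V(p)\subseteq W$ for each atom $p$. Atoms, connectives and $\square_b$ have their Kripke semantics, and
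\[\begin{array}{lcl}
\M,w\models C\phi & \Leftrightarrow & \M,w'\models\phi \text{ for all $w'$ reachable from $w$ along zero or more arrows,}\\
\M,w\models [U]\phi & \Leftrightarrow & \M*U,w\models\phi,\\
\M,w\models [\aaul]\phi & \Leftrightarrow & \M*U,w\models\phi \text{ for all updates $U$ in which $[\aaul]$ does not occur.}
\end{array}\]
The model $\M*U$ has the worlds and valuation of $\M$. Its $b$-arrows are those $(w_1,w_2)\in R(b)$ for which some $(\phi_1,b,\phi_2)\in U$ satisfies $\M,w_1\models\phi_1$ and $\M,w_2\models\phi_2$. A formula is \emph{valid} if it holds at every world of every model.\footnote{Readers who take $C$ to range over paths of one or more arrows should read $\phi\wedge C\phi$ for our $C\phi$.}
\end{definition}
As in \cite{undecidable,kuijer17}, the relations are arbitrary, and an update that is written out in a formula may contain $[\aaul]$. Only the range of the quantifier is restricted. The logic AAUL is obtained by omitting $C$, both from the language and from the updates over which $[\aaul]$ ranges.

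\section{Turing Machines}
\label{sec:machines}
We use the same machines as \cite{kuijer17}.

\begin{definition}
A \emph{Turing machine} $T=(\Lambda,S,\Delta)$ has a finite alphabet $\Lambda$ with a blank $\alpha_0$, a finite set $S$ of states that is disjoint from $\Lambda$ and contains $s_0$ and $s_\mathit{end}$, and a total function $\Delta:\Lambda\times S\rightarrow\Lambda\times S\times\{\mathit{left},\mathit{remain},\mathit{right}\}$. Its \emph{run} starts in state $s_0$ on a blank two-way infinite tape and goes on forever. We say that $T$ \emph{halts} if $s_\mathit{end}$ occurs in the run.
\end{definition}
The set of machines that do not halt is not RE \cite{turing1937,HU79}.

Let $\Sigma=\Lambda\cup S$. We write $\varepsilon$ for the empty word and $x_i$ for the $i$-th letter of a word $x$, counting from $1$. A \emph{configuration} is written as a pair $(x,y)$ of infinite words over $\Sigma$. The word $x$ is the state followed by the symbols to the left of the head, nearest first. The word $y$ is the scanned symbol followed by the symbols to its right. So the run $c_0,c_1,\ldots$ begins with $c_0=(s_0\alpha_0^\omega,\alpha_0^\omega)$.

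For all $s\in S$ and $\alpha,\gamma\in\Lambda$, the machine has one \emph{rule}
\[(s\gamma,\alpha)\mapsto\begin{cases}
(s',\gamma\beta) & \text{if } \Delta(\alpha,s)=(\beta,s',\mathit{left}),\\
(s'\gamma,\beta) & \text{if } \Delta(\alpha,s)=(\beta,s',\mathit{remain}),\\
(s'\beta\gamma,\varepsilon) & \text{if } \Delta(\alpha,s)=(\beta,s',\mathit{right}).
\end{cases}\]
We will not distinguish these cases again. What matters is that for each $n$ exactly one rule $(u,v)\mapsto(u',v')$ \emph{applies} to $c_n$, in the sense that $c_n$ has the form $(ux,vy)$, and that then $c_{n+1}=(u'x,v'y)$.

\section{The Reduction}
\label{sec:reduction}
Fix a machine $T$ and an agent $a$, and write $\square$ and $\lozenge$ for $\square_a$ and $\lozenge_a$. Take distinct atoms $l$, $r$, $t$ (for left, right and time) and $p_\sigma$ for $\sigma\in\Sigma$. Inside formulas, a letter $\sigma$ stands for $p_\sigma\wedge\bigwedge_{\tau\in\Sigma\setminus\{\sigma\}}\neg p_\tau$, so different letters exclude each other. The \emph{marker} $m$ is the formula $\neg l\wedge\neg r\wedge\neg t$.

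Let $\pi=d_1\cdots d_k$ be a word over $\{l,r,t\}$, with $k\geq 0$. A \emph{$\pi$-successor} of $w$ is the last world of a path $w,w_1,\ldots,w_k$ of $a$-arrows in which each $w_i$ satisfies $d_i$. The basic modalities
\[\square_\pi\phi := \square(d_1\rightarrow\cdots\square(d_k\rightarrow\phi)\cdots) \qquad\text{and}\qquad \lozenge_\pi\phi:=\neg\square_\pi\neg\phi\]
say that $\phi$ holds at every $\pi$-successor and at some $\pi$-successor, respectively. The other operators of AAULC enter the reduction only through two abbreviations, in which $\pi$ and $\rho$ are such words:
\begin{align*}
\fcopy(\pi,\rho) &:= \lozenge_\pi\lozenge m\wedge[\aaul](\lozenge_\pi\lozenge m\rightarrow\square_\rho\lozenge m),\\
G\psi &:= [\{(\psi,a,t)\}]\,C\lozenge\top.
\end{align*}

\begin{lemma}
\label{lemma:tools}
Let $w$ be a world of a model $\M$.
\begin{enumerate}
\item[(i)] If $\chi$ is basic and $\M,w\models\fcopy(\pi,\rho)\wedge\square_\pi\chi$, then $\M,w\models\square_\rho\chi$.
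\item[(ii)] If a world $w'$ satisfying $\lozenge m$ is both the only $\pi$-successor and the only $\rho$-successor of $w$, then $\M,w\models\fcopy(\pi,\rho)$.
\item[(iii)] $\M,w\models G\psi$ if and only if, for all $n\geq 0$, every $t^n$-successor of $w$ satisfies $\psi\wedge\lozenge t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $U=\{(\top,a,\neg m),(\chi,a,\top)\}$. This update keeps all $a$-arrows into worlds satisfying $l$, $r$ or $t$, so it does not change the $\pi$- or $\rho$-successors of $w$. A world satisfies $\lozenge m$ in $\M*U$ exactly if it satisfies $\chi\wedge\lozenge m$ in $\M$. From $\M,w\models\lozenge_\pi\lozenge m\wedge\square_\pi\chi$ we therefore get $\M*U,w\models\lozenge_\pi\lozenge m$. The second conjunct of $\fcopy(\pi,\rho)$ gives $\M*U,w\models\square_\rho\lozenge m$, and hence $\M,w\models\square_\rho\chi$.

(ii) The first conjunct is immediate. Updates only delete arrows, so after any update $w$ has no $\pi$- or $\rho$-successor other than $w'$. If $\lozenge_\pi\lozenge m$ then holds at $w$, it is because $\lozenge m$ holds at $w'$, so $\square_\rho\lozenge m$ holds at $w$ too.

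(iii) The update keeps just the $a$-arrows from $\psi$-worlds to $t$-worlds. So a world has a successor afterwards exactly if it satisfied $\psi\wedge\lozenge t$ before. Every world still reachable from $w$ is a $t^n$-successor for some $n$, which proves ``if''. Conversely, suppose some $t^n$-successor falsifies $\psi\wedge\lozenge t$, and take $n$ least. Then the path to that world survives the update and ends in a world without successors, so $G\psi$ is false at $w$.
\end{proof}

\begin{definition}
Let $\phi_T:=\fstart\wedge G\,\fstep$ and $\fhalt:=\square_l s_\mathit{end}$, where
\begin{align*}
\ftop(u,v) := {} & \textstyle\bigwedge_{i=1}^{|u|}\square_{l^i}u_i\wedge\bigwedge_{i=1}^{|v|}\square_{r^i}v_i,\\
\fstart := {} & \ftop(s_0\alpha_0,\alpha_0)\wedge\fcopy(ll,lll)\wedge\fcopy(r,rr),
\end{align*}
and $\fstep$ is the conjunction, over all rules $(u,v)\mapsto(u',v')$ of $T$, of
\begin{equation}
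\label{eq:step}
\ftop(u,v)\rightarrow\Bigl(\square_t\,\ftop(u',v')\wedge\fcopy(l^{|u|+1},t\,l^{|u'|+1})\wedge\fcopy(r^{|v|+1},t\,r^{|v'|+1})\Bigr).
\end{equation}
\end{definition}
Formula~\eqref{eq:step} writes the new tops $u'$ and $v'$, and places beneath them whatever was beneath $u$ and $v$. The next two lemmas show that $\phi_T$ has a model, and that all its models agree on whether $T$ halts.

\begin{lemma}
\label{lemma:sat}
The formula $\phi_T$ is satisfiable.
\end{lemma}
\begin{proof}
Take as worlds the natural numbers, the pairs in $\{l,r\}\times\Sigma^\omega$, and one more world $\star$. Only $a$ has arrows. The valuation and the arrows are as follows.
\[\begin{array}{l|l|l}
\text{world} & \text{true atoms} & \text{successors}\\ \hline
n, \text{ where } c_n=(x,y) & t & n+1,\ (l,x),\ (r,y)\\
(d,\sigma z), \text{ where } \sigma\in\Sigma & d,\ p_\sigma & (d,z),\ \star\\
\star & \text{none} & \text{none}
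\end{array}\]
Every pair $(d,z)$ satisfies $\lozenge m$. If $c_n=(ux,vy)$, for any finite words $u$ and $v$, then the only $l^{|u|+1}$-successor of $n$ is $(l,x)$ and the only $r^{|v|+1}$-successor of $n$ is $(r,y)$. It follows that $\ftop(u,v)$ holds at $n$ exactly if the two words of $c_n$ begin with $u$ and $v$.

In particular, $\ftop(s_0\alpha_0,\alpha_0)$ holds at $0$. From $0$, both $ll$ and $lll$ lead only to $(l,\alpha_0^\omega)$, and both $r$ and $rr$ lead only to $(r,\alpha_0^\omega)$. By Lemma~\ref{lemma:tools}(ii), $\fstart$ holds at $0$.

Suppose the antecedent of \eqref{eq:step} holds at $n$. Then $c_n=(ux,vy)$ and $c_{n+1}=(u'x,v'y)$ for some $x$ and $y$. The only $t$-successor of $n$ is $n+1$, which satisfies $\ftop(u',v')$. From $n$, both $l^{|u|+1}$ and $t\,l^{|u'|+1}$ lead only to $(l,x)$, and both $r^{|v|+1}$ and $t\,r^{|v'|+1}$ lead only to $(r,y)$. By Lemma~\ref{lemma:tools}(ii), the consequent of \eqref{eq:step} holds at $n$. So every $n$ satisfies $\fstep\wedge\lozenge t$, and $G\,\fstep$ holds at $0$ by Lemma~\ref{lemma:tools}(iii).
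\end{proof}

\begin{lemma}
\label{lemma:reduction}
Suppose that $\M,w_0\models\phi_T$. Then $G\neg\fhalt$ holds at $w_0$ exactly if $T$ does not halt.
\end{lemma}
\begin{proof}
Let $W_n$ be the set of $t^n$-successors of $w_0$. By Lemma~\ref{lemma:tools}(iii), all worlds in these sets satisfy $\fstep\wedge\lozenge t$, so no $W_n$ is empty. Say that a world \emph{displays} $(x,y)$ if it satisfies $\square_{l^i}x_i$ and $\square_{r^i}y_i$ for all $i\geq 1$. We prove by induction on $n$ that every world in $W_n$ displays $c_n$.

By $\fstart$, the world $w_0$ satisfies $\square_l s_0$, $\square_{ll}\alpha_0$ and $\square_r\alpha_0$. For each $j\geq 0$, Lemma~\ref{lemma:tools}(i), applied to $\fcopy(ll,lll)$ and $\chi=\square_{l^j}\alpha_0$, takes us from $\square_{l^{j+2}}\alpha_0$ to $\square_{l^{j+3}}\alpha_0$. Likewise, $\fcopy(r,rr)$ takes us from $\square_{r^{j+1}}\alpha_0$ to $\square_{r^{j+2}}\alpha_0$. So $w_0$ displays $c_0$.

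Now let $w\in W_n$ display $c_n=(ux,vy)$, where $(u,v)\mapsto(u',v')$ is the rule that applies. Then $w$ satisfies $\ftop(u,v)$, and therefore the consequent of \eqref{eq:step}. Fix $i\geq 1$. Since $x_i$ is letter number $|u|+i$ of $ux$, we have $\M,w\models\square_{l^{|u|+i}}x_i$. Lemma~\ref{lemma:tools}(i), applied to $\fcopy(l^{|u|+1},t\,l^{|u'|+1})$ and $\chi=\square_{l^{i-1}}x_i$, turns this into
\[\M,w\models\square_t\square_{l^{|u'|+i}}x_i.\]
In the same way, $\M,w\models\square_t\square_{r^{|v'|+i}}y_i$. Together with $\square_t\,\ftop(u',v')$, this says that every $t$-successor of $w$ displays $(u'x,v'y)=c_{n+1}$. The induction is complete.

Each $w\in W_n$ has an $l$-successor, by the first conjunct of the formula $\fcopy(l^{|u|+1},t\,l^{|u'|+1})$ just used. As $w$ displays $c_n$ and different letters exclude each other, $w$ satisfies $\fhalt$ exactly if the state of $c_n$ is $s_\mathit{end}$. The claim now follows from Lemma~\ref{lemma:tools}(iii).
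\end{proof}

\begin{theorem}
\label{thm:main}
For every Turing machine $T$, over the class of all models,
\begin{enumerate}
\item[(a)] $\phi_T\rightarrow G\neg\fhalt$ is valid exactly if $T$ does not halt;
\item[(b)] $\phi_T\rightarrow\neg G\neg\fhalt$ is valid exactly if $T$ halts.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:reduction}, the first formula is valid if $T$ does not halt, and the second is valid if $T$ halts. By Lemma~\ref{lemma:sat}, they are never both valid.
\end{proof}

\begin{corollary}
\label{cor:re}
For every finite non-empty set of agents, the set of AAULC formulas that are valid over all models is neither RE nor co-RE. Hence AAULC has no recursive axiomatization, and its satisfiable formulas are not RE.
\end{corollary}
\begin{proof}
Both formulas in Theorem~\ref{thm:main} can be computed from $T$. By (a), an enumeration of the valid formulas would yield one of the non-halting machines. By (b), so would an enumeration of the non-valid formulas. For the last sentence, the theorems of a recursive axiomatization are RE, and $\phi$ is non-valid exactly if $\neg\phi$ is satisfiable.
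\end{proof}

\begin{remark}
In \cite{kuijer17} the two consequents have the form $C\neg e$ and $\neg C\neg e$ for an atom $e$. To get that form, take a fresh atom $e$ and add the conjunct $C\neg e\leftrightarrow G\neg\fhalt$ to $\phi_T$. The result is still satisfiable: in the model of Lemma~\ref{lemma:sat}, make $e$ true everywhere if $T$ halts, and nowhere otherwise.
\end{remark}

\section{Removing Common Knowledge}
\label{sec:aaul}
From now on $[\aaul]$ ranges, as in AAUL, over the updates that contain neither $[\aaul]$ nor $C$. Section~\ref{sec:reduction} remains correct, because the update chosen in Lemma~\ref{lemma:tools}(i) consists of basic formulas and the argument for Lemma~\ref{lemma:tools}(ii) covers all updates. The formulas in Theorem~\ref{thm:main} use $C$ only in the subformula $C\lozenge\top$ of $G$. We replace that subformula by
\[\fref:=\lozenge\top\wedge[\aaul]\square\lozenge\top,\]
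which is used in \cite{undecidable,kuijer17} to imitate a reflexive arrow.

\begin{lemma}
\label{lemma:ref}
Let $\M$ be a model in which only $a$ has arrows. Then $\M,w\models\fref$ if and only if $\M,w\models C\lozenge\top$ and all worlds reachable from $w$ satisfy the same atoms.
\end{lemma}
\begin{proof}
Suppose $\M,w\models\fref$, and let $\chi$ be a basic formula that is true at $w$. The update $\{(\chi,a,\top)\}$ keeps all arrows from $w$. By $\fref$, every successor of $w$ must then keep an arrow too, so $\M,w\models\square\chi$. Since $\square\chi$ is again basic, we can repeat this to get $\M,w\models\square^n\chi$ for all $n$. Now let $\chi$ range over $\lozenge\top$ and the literals that are true at $w$.

For the converse, discard the worlds that are not reachable from $w$, as they have no effect on truth at $w$. Let $\M_\emptyset$ be $\M$ without its arrows. We show by induction that, in each of $\M$ and $\M_\emptyset$, every formula without $[\aaul]$ and $C$ is true everywhere or false everywhere. For atoms this is assumed, and the Boolean cases are clear. The case $\square_b\psi$ follows because either all worlds have a $b$-successor or none do. In the case $[U]\psi$, the induction hypothesis for the formulas in $U$ shows that $U$ keeps all arrows or none. So the updated model is $\M$ or $\M_\emptyset$, and the hypothesis for $\psi$ applies.

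Thus every update in the range of $[\aaul]$ turns $\M$ into $\M$ or $\M_\emptyset$, and $\square\lozenge\top$ holds in both. Since also $\M,w\models\lozenge\top$, we have $\M,w\models\fref$.
\end{proof}

\begin{theorem}
For every finite non-empty set of agents, the set of AAUL formulas that are valid over all models is neither RE nor co-RE. Hence AAUL has no recursive axiomatization.
\end{theorem}
\begin{proof}
Let $G'\psi:=[\{(\psi,a,t)\}]\,\fref$ and $\phi'_T:=\fstart\wedge G'\fstep$. Call a world $w$ \emph{uniform} if, for all $n$, its $t^n$-successors satisfy the same atoms as $w$. When $G\psi$ holds at $w$, these successors are exactly the worlds reachable from $w$ after the update $\{(\psi,a,t)\}$, by Lemma~\ref{lemma:tools}(iii). So Lemma~\ref{lemma:ref}, applied to the updated model, gives
\[\M,w\models G'\psi\quad\Leftrightarrow\quad\M,w\models G\psi\text{ and $w$ is uniform.}\]
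The world $0$ in the proof of Lemma~\ref{lemma:sat} is uniform, so $\phi'_T$ is satisfiable. Any world that satisfies $\phi'_T$ is uniform and satisfies $\phi_T$, so by Lemma~\ref{lemma:reduction} it satisfies $G'\neg\fhalt$ exactly if $T$ does not halt. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:re} therefore apply to $\phi'_T$ and $G'\neg\fhalt$, which are formulas of AAUL.
\end{proof}

\section{Conclusion}
An arbitrary arrow update can test that two paths lead to worlds with the same basic properties. Applied to the two halves of a tape, this test simulates a Turing machine directly. We used it to show that validity over all Kripke models is neither RE nor co-RE for AAULC and for AAUL, already with one agent.

We have not treated restricted classes of models such as $S5$, and we make no claim about APAL. Our operator $G'$ relies on an update that deletes the arrows leaving a world while keeping the world itself, which an announcement cannot do. It would be interesting to know whether the two-stack encoding can nevertheless be made to work for quantified announcements.

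\begin{thebibliography}{10}

\bibitem{APAL}
P.~Balbiani, A.~Baltag, H.~van Ditmarsch, A.~Herzig, T.~Hoshi \& T.~de Lima (2008):
\emph{`Knowable' as `known after an announcement'}.
Review of Symbolic Logic 1(3), pp.~305--334.

\bibitem{AAUL}
H.~van Ditmarsch, W.~van der Hoek, B.~Kooi \& L.~B. Kuijer (2017):
\emph{Arbitrary arrow update logic}.
Artificial Intelligence 242, pp.~80--106.

\bibitem{undecidable}
H.~van Ditmarsch, W.~van der Hoek \& L.~B. Kuijer (2017):
\emph{The undecidability of arbitrary arrow update logic}.
Theoretical Computer Science 693, pp.~1--12. arXiv:1609.05686.

\bibitem{grammar}
L.~Fari\~nas del Cerro \& M.~Penttonen (1988):
\emph{Grammar logics}.
Logique et Analyse 121--122, pp.~123--134.

\bibitem{french08}
T.~French \& H.~van Ditmarsch (2008):
\emph{Undecidability for arbitrary public announcement logic}.
In: Advances in Modal Logic 7, College Publications, pp.~23--42.

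\bibitem{GK23}
R.~Galimullin \& L.~B. Kuijer (2023):
\emph{Satisfiability of arbitrary public announcement logic with common knowledge is $\Sigma^1_1$-hard}.
In: Proceedings of TARK 2023. arXiv:2307.05060.

\bibitem{HU79}
J.~E. Hopcroft \& J.~D. Ullman (1979):
\emph{Introduction to Automata Theory, Languages, and Computation}.
Addison-Wesley.

\bibitem{AUL}
B.~Kooi \& B.~Renne (2011):
\emph{Arrow update logic}.
Review of Symbolic Logic 4(4), pp.~536--559.

\bibitem{kuijer17}
L.~B. Kuijer (2017):
\emph{Arbitrary arrow update logic with common knowledge is neither RE nor co-RE}.
In: Proceedings of TARK 2017, EPTCS 251, doi:10.4204/EPTCS.251.27. arXiv:1707.08754.

\bibitem{turing1937}
A.~M. Turing (1937):
\emph{On computable numbers, with an application to the Entscheidungsproblem}.
Proceedings of the London Mathematical Society s2-42(1), pp.~230--265.

\end{thebibliography}

\end{document}
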